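# Limits of the 1/k Expansion in Variational Bayesian Matrix Factorization/Completion with Laplace Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasumi and Takeda made variational Bayesian matrix factorization with Laplace prior tractable by expanding the prior to first order in its inverse scale $1/k$. We determine what higher orders can achieve in one update of the sparse factor, assuming that the covariance eigenvalues of its Gaussian part lie in a fixed interval $[c_-,c_+]$ with $c_->0$. First we truncate the prior at order $n$. For fixed rank, many columns and weak noise there is a transition at $n\approx3.59\,S/k$, where $S$ is the expected $\ell_1$ norm of the factor. Above it the update is exponentially accurate, while at smaller multiples of $S/k$ it imitates a prior that repels from zero. Next we expand the mean itself. For large rank $H$ and every dictionary in our class, we find the value of $k$ above which the series converges for all data, up to $o(\sqrt{H/\ln H})$. Its worst case is $(\sqrt{c_+}-\sqrt{c_-}+o(1))\sqrt{H/\ln H}$, attained by a dictionary that is orthogonal except for one atom.

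## 1. Introduction

*Matrix factorization* (MF) represents observed data as a product of two low-rank matrices, and *matrix completion* (MC) does so when some elements are missing. In dictionary learning one factor is sparse, which is commonly modeled by a Laplace prior.

For Gaussian priors and full observation, the variational Bayes (VB) problem has a global analytical solution [1]. A Laplace prior with scale $k$ is harder, because its moments are sums over exponentially many orthants. Kawasumi and Takeda [2] avoided these sums by keeping the prior up to $O(1/k)$, and later built a tuning method on the resulting formula [3]. They examined this approximation numerically. Here we ask how far it can be improved by keeping more terms.

We study the update of the sparse factor with the other trial function held fixed, and assume that its Gaussian part is well conditioned. There are two ways to continue the expansion. The direct one truncates the prior at a higher order. For fixed rank, we show that it has a transition at an order at least proportional to the number of matrix elements. At smaller orders on that scale, the effective penalty has the wrong sign.

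The other way expands the mean itself. Its convergence is governed by the complex zeros of the partition function of the Bayesian lasso. Our main result gives the distance to the nearest zero, minimized over data, for large rank $H$. Bounds through a Lipschitz constant, as in [4, 5], give a zero-free radius of order $H^{-1/2}$ for dense covariance. We show that the correct worst-case order is $\sqrt{\ln H/H}$, and obtain the leading constant as a function of the dictionary.

Sections 2 and 3 set up the model and the VB update. The two expansions are defined in section 4, and the theorems are stated in section 5. Section 6 evaluates them on examples, and section 7 discusses what remains open. The proofs are in the appendix.

## 2. Model

As in [2], we observe
$$V=\Theta\circ(AB+E),\qquad A\in\mathbb R^{L\times H},\quad B\in\mathbb R^{H\times M}.$$
The mask $\Theta$ has elements $\theta_{lm}\in\{0,1\}$, the symbol $\circ$ is the element-wise product, and $E$ has independent $\mathcal N(0,\sigma^2)$ elements. The dictionary $A$ has a centered Gaussian prior, and its columns are called atoms. The prior of $B$ is proportional to $\exp(-\lambda\|B\|_1)$, where $\lambda=1/k$ and $\|B\|_1=\sum_{h,m}|b_{hm}|$. We write $a_l$ for the rows of $A$ and $b_m$ for the columns of $B$, both as column vectors.

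## 3. Variational Bayes Method

VB approximates the posterior by a product $r(A)r(B)$. For given $r(A)$, the optimal $r(B)$ is
$$r(B)\propto\prod_m\mathcal N(b_m;\mu_m,C_m)\,e^{-\lambda\|b_m\|_1},\tag{1}$$
$$C_m=\sigma^2\Big(\sum_l\theta_{lm}\langle a_la_l^\top\rangle\Big)^{-1},\qquad \mu_m=\sigma^{-2}C_m\sum_l\theta_{lm}v_{lm}\langle a_l\rangle .$$
Brackets denote averages over trial functions. In the notation of [2], $C_m=\sigma^2\hat\Sigma_{Bm}^{-1}$.

We fix $0<c_-<c_+$ and let $\mathcal C_H$ be the set of symmetric $H\times H$ matrices with spectrum in $[c_-,c_+]$. The symbol $\mathbb E$ denotes the average over the Gaussian part of (1). For one column $b\sim\mathcal N(\mu,C)$, the partition function and the mean are
$$Z(\lambda;\mu)=\mathbb E\,e^{-\lambda\|b\|_1},\qquad \bar b(\lambda;\mu)=\frac{\mathbb E[b\,e^{-\lambda\|b\|_1}]}{Z}=\mu+C\,\frac{\nabla_\mu Z}{Z}.\tag{2}$$
The function $Z$ is entire in $\lambda$, so $\bar b$ is meromorphic. The matrix with columns $\bar b(\lambda;\mu_m)$ is denoted by $\bar B(\lambda)$. The exact update is $\bar B(1/k)$.

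## 4. Approximation

**(i) Truncated prior.** Let $e_n(z)=\sum_{j\le n}z^j/j!$ and define
$$\bar B^{[n]}=\frac{\mathbb E[B\,e_n(-\|B\|_1/k)]}{\mathbb E[e_n(-\|B\|_1/k)]},\qquad S=\mathbb E\|B\|_1 .\tag{3}$$
For $n=1$ the denominator is the factor $Z_B=1-S/k$ of [2], and the $m$-th column is $\mu_m-C_m\,\mathbb E[\operatorname{sign}b_m]/(kZ_B)$. This is the update derived there.

**(ii) Expanded mean.** Alternatively, we use the Taylor series of $\bar b(\lambda;\mu)$ at $\lambda=0$. Contributions from other columns then cancel at every order. Define
$$k_c(C)=\sup_{\mu\in\mathbb R^H}\frac1{\text{radius of convergence of }\bar b(\,\cdot\,;\mu)} .\tag{4}$$
For $k>k_c(C)$ the series converges geometrically for all data. For $k<k_c(C)$ it diverges on a nonempty open set of $\mu$, by lemma 1 in the appendix.

## 5. Result of the analysis

### 5.1 Transition in the order of the truncated prior

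**Theorem 1.** *Fix $H$, $k$, $\nu>0$ and $\delta>0$, and let $M\to\infty$. Suppose that all $C_m\in\mathcal C_H$, that $c_+HM/(kS)\le\delta$, and that $nk/S\to\nu$.*

*(a) If $\nu(\ln\nu-1)>1+\nu^2\delta/2$, then $\|\bar B^{[n]}-\bar B(1/k)\|_{\rm FRO}$ is exponentially small in $M$.*

*(b) If $\nu(\ln\nu-1)<1-\delta/2$, then there are numbers $\beta=\beta_M>0$, bounded away from zero and infinity, such that*
$$\|\bar B^{[n]}-\bar B(-\beta)\|_{\rm FRO}=O(1).$$
*If in addition $\|\mu_m\|$ is bounded away from zero on a fixed positive fraction of the columns, then $\|\bar B^{[n]}-\bar B(1/k)\|_{\rm FRO}^2\ge cM$ for some $c>0$ and all large $M$.*

The parameter $\delta$ can be taken small when the noise is weak. As $\delta\to0$, the two conditions meet at the root $\nu_*=3.5911\ldots$ of $\nu(\ln\nu-1)=1$. In case (b) the effective prior is $e^{+\beta\|B\|_1}$, which opposes sparsity.

A large $k$ does not make $S/k$ small at a VB solution, because the scale of $B$ adapts to $k$. Indeed, every solution of the exact VB equations for both factors satisfies
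$$S/k\ \ge\ H(M-L).\tag{5}$$

### 5.2 Convergence threshold of the expanded mean

For a nonempty set $J\subset\{1,\dots,H\}$ and $s\in[-1,1]^H$, put
$$q_J(s)=(Cs)_J^\top C_{JJ}^{-1}(Cs)_J,\qquad \tau(C,s)=\max_J\sqrt{\frac{q_J(s)}{|J|}},\qquad \tau(C)=\max_s\tau(C,s).\tag{6}$$
Here $C_{JJ}^{-1}$ is the inverse of the principal submatrix. The quantity $q_J(s)$ is the variance of $\mathbb E[s^\top b\mid b_J]$. Hence $\sqrt{q_J}$ is a seminorm and $q_J(s)\le c_+\|s\|^2$.

**Theorem 2.** *As $H\to\infty$, uniformly in $C\in\mathcal C_H$,*
$$k_c(C)=\frac{\tau(C)+o(\sqrt H)}{\sqrt{\ln H}} .\tag{7}$$

The formula has a simple interpretation. With $s=\mathbb E\operatorname{sign}b$, the prior displaces the Gaussian by about $-\lambda Cs$. The kinks of $|b_j|$ for $j\in J$ contribute to $Z$ with relative weight $|\lambda|^{|J|}\approx H^{-|J|/2}$. For imaginary $\lambda$, the displacement amplifies this weight by $\exp(|\lambda|^2q_J/2)$. The first zero appears when the product reaches one.

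If the off-diagonal elements of $C$ tend to zero uniformly, single coordinates suffice:
$$\tau(C,s)=\max_h\frac{|(Cs)_h|}{\sqrt{C_{hh}}}+o(\sqrt H),\qquad \tau(C)=\max_h\frac{\sum_j|C_{hj}|}{\sqrt{C_{hh}}}+o(\sqrt H).\tag{8}$$
To see this, fix $t$. Sets with $|J|>t$ have $q_J/|J|\le c_+H/t$, while $C_{JJ}$ is asymptotically diagonal for the others. Then let $t\to\infty$.

### 5.3 Relation with earlier work

Barvinok [4, 5] proved zero-free criteria for Gaussian averages of exponentials of sums of Lipschitz functions. They depend on the Lipschitz constants and on which independent coordinates the summands share. For dense $C$, the norm $\|b\|_1$ is a function of all independent coordinates, with Lipschitz constant at most $\sqrt{c_+H}$.

What this constant alone yields is easy to compute. For $Y=\|b\|_1-\mathbb E\|b\|_1$, Gaussian concentration gives
$$|\mathbb Ee^{-\lambda Y}-1|\le2(\mathbb E\cosh|\lambda|Y-1)\le2(e^{|\lambda|^2c_+H/2}-1).$$
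Thus $k_c\le1.2\sqrt{c_+H}$. No argument using only the Lipschitz constant can improve this order. For the singular matrix $C=\mathbf 1\mathbf 1^\top/H$ and $\mu=0$, one has $Z=e^{\lambda^2H/2}\operatorname{erfc}(\lambda\sqrt{H/2})$, which has zeros of size $O(H^{-1/2})$. Theorem 2 gains a factor $\sqrt{\ln H}$ on all of $\mathcal C_H$, and section 6 shows that the gain is optimal.

Michoel [6] studied the same partition function by a low-temperature saddle point expansion. Opper, Paquet and Winther [7] asked about convergence of a different expansion, around expectation propagation, and gave a partial answer for Ising models. We know of no earlier sharp convergence threshold for (2).

Several of our tools are borrowed. The number $\nu_*$ comes from Szegő's analysis of $e_n$ [8]. Lemma 2 uses the iterated Gaussian integration by parts of Nourdin and Peccati [9], and proposition 4 uses a Mayer-type expansion. The idea that absence of zeros forces Gaussian behavior is familiar from central limit theorems such as [10].

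## 6. Examples

Put $\Delta=\sqrt{c_+}-\sqrt{c_-}$ and $c_0=\sqrt{c_+c_-}$. When $r(A)$ is concentrated on one dictionary and all elements are observed, $C=\sigma^2(A^\top A)^{-1}$.

### 6.1 Example 1: the worst dictionary

Let $p=(1,0,\dots,0)^\top$ and $p'=(0,1,\dots,1)^\top/\sqrt{H-1}$, and set
$$C_*=c_0I+\Delta\sqrt{c_0}\,(pp'^\top+p'p^\top)+\Delta^2p'p'^\top .\tag{9}$$
Its eigenvalues are $c_-$, $c_0$ and $c_+$. In the corresponding dictionary, atoms $2,\dots,H$ are mutually orthogonal. The first atom has the same overlap, of order $H^{-1/2}$, with each of them.

**Corollary 1.** *Both $k_c(C_*)$ and $\sup_{C\in\mathcal C_H}k_c(C)$ equal*
$$(\sqrt{c_+}-\sqrt{c_-}+o(1))\sqrt{H/\ln H}.$$

For diagonal $C$ the integral factorizes, and section 5.3 gives $k_c\le1.2\sqrt{c_+}$. One nearly orthogonal atom therefore turns a bounded threshold into the worst possible one.

### 6.2 Example 2: a single column

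For $C_*$, divergence does not require exceptional data.

**Theorem 3.** *Let $C=C_*$ and $\bar s=H^{-1}\sum_h\mathbb E\operatorname{sign}b_h$. Suppose that $\mu_1$ stays bounded and $|\bar s|$ stays bounded away from zero as $H\to\infty$. Then the zero of $Z(\,\cdot\,;\mu)$ nearest to the origin has modulus*
$$\frac{1+o(1)}{\Delta|\bar s|}\sqrt{\frac{\ln H}{H}} .$$
*This is also the smallest radius of convergence among the first and second moments of the column.*

For instance, let the true column have first element zero, and let its other elements be i.i.d. from a fixed non-negative law not concentrated at zero. Then $\mu$ is the true column plus $\mathcal N(0,C_*)$ noise. Hence $\mu_1$ is bounded in probability, and $\bar s$ tends to a positive constant by the law of large numbers. The conclusion holds in probability.

### 6.3 Example 3: Gaussian dictionary

The dictionaries in the experiments of [2] have independent $\mathcal N(0,1)$ elements.

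**Corollary 2.** *For such $A$, let $C=\sigma^2(A^\top A)^{-1}$, and let $H,L\to\infty$ with $H/L\to\alpha\in(0,1)$. Then, in probability,*
$$\frac{k_c(C)\sqrt{\ln H}}{\sigma}\longrightarrow\sqrt{\frac2\pi}\,\frac{\alpha}{1-\alpha}.$$

For fixed $\sigma$ and $k$, the expanded mean thus converges for all data with probability tending to one. If $\sigma^2\propto L$, so that the signal-to-noise ratio per coefficient stays finite, the threshold grows like $\sqrt{H/\ln H}$.

## 7. Summary and Discussion

We analyzed the two natural continuations of the first-order approximation in [2]. At fixed rank and weak noise, the truncated prior passes from a reversed penalty to the correct one near order $3.59\,S/k$. Expanding the mean removes the dependence on the number of columns. For well-conditioned dictionaries of large rank, its range of convergence is given by (7).

These results concern one update, and do not describe the dynamics of the alternating algorithm. Divergence of a series also does not prevent its first terms, or a nonlinear resummation, from being useful.

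Two problems remain. The threshold in corollary 2 is a supremum over data, and we have not determined the radius for a typical column under a Gaussian dictionary. The finer behavior of $k_c$ when $\tau(C)=o(\sqrt H)$ is also open.

## Appendix A. Details of the analysis

### A.1 Gaussian tools

Let $x,x'$ be independent $\mathcal N(0,\Gamma)$ vectors with $\Gamma\preceq c_+I$. We use the Poincaré inequality $\operatorname{Var}f\le c_+\mathbb E\|\nabla f\|^2$. We also use the concentration bound $\mathbb Ee^{f-\mathbb Ef}\le e^{c_+\ell^2/2}$ for real $\ell$-Lipschitz $f$ [11]. For smooth $f,h$ that grow at most exponentially together with their gradients, one has [12]
$$\mathbb Efh-\mathbb Ef\,\mathbb Eh=\int_0^1\mathbb E\big[\nabla f(x)^\top\Gamma\,(\nabla h)(rx+\sqrt{1-r^2}\,x')\big]dr .\tag{A1}$$
For complex functions, variances and covariances are bilinear, without conjugation.

### A.2 Truncated prior

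*Proof of theorem 1.* Let $X=\|B\|_1$, and note that $S\ge HM\sqrt{2c_-/\pi}$. Both sides of
$$e_n(-y)=e^{-y}+(-1)^nR_n(y),\qquad R_n(y)=\int_0^ye^{t-y}\frac{t^n}{n!}\,dt,$$
solve $u'+u=(-y)^n/n!$ with $u(0)=1$, so they agree. Also
$$e^{-1}(y-1)_+^n/n!\le R_n(y)\le y^n/n!.\tag{A2}$$
Put $W_0=\mathbb Ee^{-\lambda X}$ and $W_1=\mathbb ER_n(\lambda X)$. Let $\bar B_R$ be the mean under the positive weight $R_n(\lambda X)$. Then
$$\bar B^{[n]}=\frac{W_0\bar B(\lambda)+(-1)^nW_1\bar B_R}{W_0+(-1)^nW_1}.\tag{A3}$$
Jensen's inequality bounds $W_0$ and $W_1$ from below. Concentration and $X^n\le S^ne^{n(X-S)/S}$ bound them from above. With (A2) and Stirling's formula, the results are
$$-1\le\frac{\ln W_0}{\lambda S}\le-1+\frac\delta2,\qquad -o(1)\le\frac{\ln W_1}{\lambda S}-\nu(1-\ln\nu)\le\frac{\nu^2\delta}2+o(1).$$
Thus $W_1/W_0$ is exponentially small in case (a), and $W_0/W_1$ is exponentially small in case (b).

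Next we identify $\bar B_R$. Let $Q_\beta$ be the Gaussian law tilted by $e^{\beta X}$. Its columns are independent. For bounded real $\beta$ we have $\mathbb E_{Q_\beta}\|b_m-\mu_m\|^2=O(1)$, because $|\|b_m\|_1-\|\mu_m\|_1|\le\|b_m-\mu_m\|_1$ and $H$ is fixed. Hence $\operatorname{Var}_{Q_\beta}X=O(M)$, and the covariance of $B$ has bounded operator norm.

Choose $\beta>0$ with $\beta x_0=n$, where $x_0=\mathbb E_{Q_\beta}X$. This is possible by continuity and monotonicity. Since $x_0\ge S$, the number $\beta$ is bounded. Then $x_0\le S+O(M)=O(S)$, so $\beta$ is also bounded away from zero.

By (A2), $R_n(\lambda X)e^{-\beta X}\le h_0:=(\lambda x_0)^ne^{-\beta x_0}/n!$. With $Q_\beta$-probability at least $1/2$, we have $|X-x_0|=O(\sqrt M)$. On this event $n(X/x_0-1)^2$ and $n/(\lambda X)$ are bounded, so (A2) gives $R_n(\lambda X)e^{-\beta X}\ge ch_0$ for some $c>0$.

The law defining $\bar B_R$ therefore has bounded density with respect to $Q_\beta$. Cauchy–Schwarz, applied to each linear functional of $B-\bar B(-\beta)$, gives $\|\bar B_R-\bar B(-\beta)\|_{\rm FRO}=O(1)$. Since $\|\bar B(\lambda)-\bar B(-\beta)\|_{\rm FRO}=O(\sqrt M)$, equation (A3) proves (a) and the first claim of (b).

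For the last claim, $Z(-\beta;\cdot)$ is even and convex. The function $\ln Z(\lambda;\cdot)$ is concave, because convolution preserves log-concavity. Hence (2) gives
$$\mu^\top C^{-1}\big(\bar b(-\beta;\mu)-\bar b(\lambda;\mu)\big)\ge\ln Z(\lambda;0)-\ln Z(\lambda;\mu).$$
The right side is positive for $\mu\ne0$, since $Z(\lambda;\cdot)$ has a positive Fourier transform. It is also at least $\lambda\|\mu\|_1-O(1)$. By compactness it is at least $c\|\mu\|$, uniformly in $C\in\mathcal C_H$, when $\|\mu\|$ is bounded away from zero. Each such column contributes a positive constant to the squared error. ∎

*Proof of (5).* Integration by parts gives $\langle-B\cdot\nabla\ln r(B)\rangle=HM$ and $\langle-A\cdot\nabla\ln r(A)\rangle=LH$. The likelihood depends only on $AB$, so it contributes equally to the two averages. The Gaussian prior contributes a non-negative amount to the second. Subtracting, $\langle\|B\|_1\rangle/k\ge H(M-L)$. Finally $S\ge\langle\|B\|_1\rangle$, since the weight $e^{-\lambda X}$ is decreasing. ∎

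### A.3 Zeros and poles

**Lemma 1.**

*(a) $1/k_c(C)=\inf\{|\lambda|:Z(\lambda;\mu)=0\text{ for some }\mu\in\mathbb R^H\}$.*

*(b) The set of $\mu$ for which $\bar b$ has a pole in a given open disc is open.*

*(c) For each $\mu$, every zero of $Z$ is a pole of some first or second moment.*

*Proof.* (a) Poles of $\bar b$ are zeros of $Z$. Conversely, suppose that $\bar b$ is analytic in a disc for every $\mu$, but $Z(\lambda_0;\mu_0)=0$ at a point of that disc. Take a small circle around $\lambda_0$ that isolates this zero. For $\mu$ near $\mu_0$ and $j\ge1$,
$$\nabla_\mu\oint(\lambda-\lambda_0)^j\frac{\partial_\lambda Z}{Z}\,d\lambda=-j\oint(\lambda-\lambda_0)^{j-1}\frac{\nabla_\mu Z}{Z}\,d\lambda=0$$
by (2). All power sums of the enclosed zeros, measured from $\lambda_0$, therefore remain zero. Their number is constant, so they stay at $\lambda_0$. The set $\{\mu:Z(\lambda_0;\mu)=0\}$ is thus open and closed, and equals $\mathbb R^H$. This contradicts
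$$\lim_{a\to\infty}e^{\lambda_0aH}Z(\lambda_0;a\mathbf 1)=\exp(\lambda_0^2\mathbf 1^\top C\mathbf 1/2).$$

(b) A pole at $\lambda_0$ makes some integral $\oint(\lambda-\lambda_0)^j\bar b\,d\lambda$, $j\ge0$, nonzero on a small zero-free circle. This persists for nearby $\mu$.

(c) Integration by parts for real $\lambda$, followed by analytic continuation, gives
$$-\lambda\,\partial_\lambda Z/Z=H-\langle b^\top C^{-1}(b-\mu)\rangle.$$
The left side has a pole at each zero of $Z$. ∎

### A.4 The case of small displacements

From now on $H$ is large. We write $b=\mu+g$ and, unless stated otherwise, $s=\mathbb E\operatorname{sign}b$. Subtracting a constant from the norm does not move any zero, so we put
$$X=\|b\|_1-\|\mu\|_1,\qquad\mathcal G(\lambda)=\exp\big(-\lambda\mathbb EX+\tfrac12\lambda^2\operatorname{Var}X\big).$$
In A.4–A.6 we fix $K>0$ and $0<\eta\le1/8$, and take complex $\lambda$ with $|\lambda|\le K\sqrt{\ln H/H}$. Implicit constants may depend on fixed parameters, but not on $\mu$, $C$, $\lambda$ or $H$.

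**Lemma 2.** *Let $b$ have dimension at most $H$ and covariance spectrum in $[c_-,c_+]$. If $\|Cs\|_\infty\le2H^{1/2-\eta}$, then $\mathbb Ee^{-\lambda X}=\mathcal G(\lambda)(1+O(H^{-\eta/2}))$.*

*Proof. Step 1: smoothing.* Write $g=x+y$ with independent $y\sim\mathcal N(0,c_-I)$ and $x\sim\mathcal N(0,\Gamma)$, where $\Gamma=C-c_-I$. For real $t$, write
$$|\mu_j+t+y_j|-|\mu_j|=\psi_j(t)+\zeta,$$
where $\zeta$ is centered in $y_j$. Then $|\zeta|\le|y_j|+\mathbb E|y_j|$. Hence $F_j(t)=-\lambda\psi_j(t)+\ln\mathbb Ee^{-\lambda\zeta}$ is well defined. Uniformly in $t$, for each fixed $i\ge1$,
$$F_j=-\lambda\psi_j+\tfrac12\lambda^2\operatorname{Var}\zeta+O(|\lambda|^3),\qquad F_j'=-\lambda\psi_j'+O(|\lambda|^2),\qquad F_j^{(i)}=O(|\lambda|).\tag{A4}$$
The first two estimates follow by expanding $e^{-\lambda\zeta}$ in $F_j$ and in $F_j'=-\lambda\mathbb E[\operatorname{sign}(\mu_j+t+y_j)e^{-\lambda\zeta}]/\mathbb Ee^{-\lambda\zeta}$. For the third, differentiate the Gaussian density. This gives
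$$e^{-F_j}(e^{F_j})^{(i)}=\mathbb E[(e^{-\lambda\zeta}-1)h_i(y_j)]\big/\mathbb Ee^{-\lambda\zeta}=O(|\lambda|),$$
where $h_i$ is a scaled Hermite polynomial of mean zero. The derivative $F_j^{(i)}$ is a polynomial in these ratios without constant term.

Let $F(x)=\sum_jF_j(x_j)$, so that $\mathbb Ee^{-\lambda X}=\mathbb Ee^F$. By (A4) and the Poincaré inequality, $\operatorname{Var}F=\lambda^2\operatorname{Var}\mathbb E[X|x]+O(H|\lambda|^3)$. The law of total variance then gives
$$\mathbb EF+\tfrac12\operatorname{Var}F=-\lambda\mathbb EX+\tfrac12\lambda^2\operatorname{Var}X+O(H|\lambda|^3).\tag{A5}$$

Put $\gamma=H^{-\eta}\ln H$. The mean of $\Gamma\nabla F$ is $-\lambda(Cs-c_-s)$, up to Euclidean error $O(|\lambda|^2\sqrt H)$. Each coordinate of $\Gamma\nabla F$ is $O(|\lambda|)$-Lipschitz. By the hypothesis, concentration and a union bound,
$$\|\Gamma\nabla F\|_\infty\le\gamma,\qquad\|\Gamma\nabla F\|_2\le\ln H\tag{A6}$$
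with probability at least $1-e^{-\sqrt H}$. The second bound holds everywhere by (A4).

*Step 2: trees.* Define $G_0=F$ and
$$G_n(x)=\int_0^1\mathbb E_{x'}\big[\nabla F(x)^\top\Gamma\,(\nabla G_{n-1})(rx+\sqrt{1-r^2}\,x')\big]dr .$$
By induction, $G_n$ is a sum of $n!$ terms, each associated with a tree on the vertices $0,\dots,n$. Each term is an average, with a weight in $[0,1]$, of
$$\mathcal A=\sum_{j_0,\dots,j_n}\ \prod_aF_{j_a}^{(\deg a)}(x^a_{j_a})\prod_{\text{edges }aa'}\Gamma_{j_aj_{a'}} .\tag{A7}$$
Here $x^a$ is $r_ax$ plus a Gaussian vector independent of $x$, with $0\le r_a\le1$. Each $x^a$ has marginal law $\mathcal N(0,\Gamma)$. In the induction step, the gradient acts on one vertex $a$, produces the factor $r_a$, and attaches a new leaf there.

Fix $n\ge1$ and suppose that (A6) holds at every $x^a$. Choose a root. For each other vertex $a$, let $n_a$ be the size of its subtree, and define the vector
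$$m_a=\Gamma\Big(F_j^{(\deg a)}(x_j^a)\prod_{a'\text{ child of }a}(m_{a'})_j\Big)_j .$$
We claim that
$$\|m_a\|_\infty\le\gamma^{n_a},\qquad \|m_a\|_2\le\gamma^{n_a-1}\ln H.$$
For a leaf this is (A6). Otherwise, use the Euclidean bound for one child and the supremum bound for the rest. This gives $\|m_a\|_2=O(|\lambda|\gamma^{n_a-2}\ln H)$. Since $|\lambda|\ln H=o(\gamma^2)$, it is at most $\gamma^{n_a}$, which proves both bounds.

At the root, the same estimate and Cauchy–Schwarz give
$$|\mathcal A|=O(|\lambda|\sqrt H\,\gamma^{n-1}\ln H)\le\gamma^{n-1}\ln^2H.$$
The exceptional event has probability at most $(n+1)e^{-\sqrt H}$, and there $|\mathcal A|=O(H^{n+1})$. Jensen's inequality now yields
$$\|G_n\|_{L^2}=O(\gamma^{n-1}\ln^2H).\tag{A8}$$

*Step 3: remainder.* For $0\le z\le1$, let $\Phi(z)=\mathbb Ee^{zF}$. Identity (A1) gives
$$\mathbb E[G_{n-1}e^{zF}]=\Phi(z)\,\mathbb EG_{n-1}+z\,\mathbb E[G_ne^{zF}].$$
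Fix $N\ge2$ and put $P(z)=\sum_{n<N}z^{n+1}\mathbb EG_n/(n+1)$. Iteration gives $\Phi'=P'\Phi+z^N\mathbb E[G_Ne^{zF}]$. Therefore
$$\Phi(1)e^{-P(1)}-1=\int_0^1z^N\,\mathbb E[G_Ne^{zF-P(z)}]\,dz .\tag{A9}$$
By (A1) and (A8),
$$P(z)=z\mathbb EF+\tfrac12z^2\operatorname{Var}F+O(\gamma\ln^2H).$$
The function $F$ is $O(\sqrt{\ln H})$-Lipschitz. Hence $\|e^{zF-P(z)}\|_{L^2}\le H^\kappa$ for large $H$, where $\kappa$ does not depend on $N$. Choose $N$ with $\eta(N-1)>\kappa+1$. Then (A9) is $O(1/H)$ by (A8), and (A5) completes the proof. ∎

### A.5 Conditioning on a few coordinates

For a set $J$, put
$$R=C_{\cdot J}C_{JJ}^{-1},\qquad C^{(J)}=C-RC_{J\cdot},\qquad D(J)=\{j:|(C^{(J)}s)_j|>H^{1/2-\eta}\}.$$
Given $g_J=w$, the vector $g$ has mean $Rw$ and covariance $C^{(J)}$. For empty $J$ we read $Rw=0$, $C^{(J)}=C$ and $q_J=0$.

We have $\|R\|\le c_+/c_-$ and $\operatorname{tr}(C-C^{(J)})\le c_+|J|$. The block of $C^{(J)}$ outside $J$ is the inverse of a principal block of $C^{-1}$, so its spectrum lies in $[c_-,c_+]$. In particular, $|D(J)|\le d:=c_+^2H^{2\eta}$. For a set $U$, let $X_U=\sum_{j\notin U}(|b_j|-|\mu_j|)$.

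**Lemma 3.** *Suppose that $|J|=O(1)$, $|U|=O(H^{2\eta})$ and $J\cup D(J)\subset U$. Put $q=q_J(s)$. For $\|w\|\le\ln H$,*
$$\mathbb E[e^{-\lambda X_U}\mid g_J=w]=\mathcal G(\lambda)\exp\big(-\lambda s^\top Rw-\tfrac12\lambda^2q\big)\,(1+O(H^{-\eta/2})).$$

*Proof.* Let $s^w$ be the conditional mean of $\operatorname{sign}b$ outside $U$, extended by zero on $U$. The mean sign of a scalar Gaussian is Lipschitz in its mean and variance when the variance lies in $[c_-,c_+]$. Hence $\|s^w-s\|=O(\sqrt{|U|}+\|w\|+1)$. For $j\notin U$ and $\|w\|\le\ln H$, it follows that $|(C^{(J)}s^w)_j|\le2H^{1/2-\eta}$. Lemma 2 thus applies to the conditional law. It remains to compute the conditional mean and variance.

The mean absolute value of such a Gaussian has bounded second derivative in the mean and bounded derivative in the variance. Taylor's formula gives, for every $w$,
$$\mathbb E[X_U|w]=\mathbb EX+s^\top Rw+O(H^{1/4}+\|w\|^2).\tag{A10}$$
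Since $s^\top Rg_J$ has variance $q\le c_+H$, we obtain $\operatorname{Var}\mathbb E[X_U|g_J]=q+O(H^{3/4})$.

Write $g=Rw+\tilde g$, and compare $X_U$ at $w$ and at $0$ as functions of $\tilde g$. Their $j$-th derivatives differ by at most $2$, and they differ with probability $O(|(Rw)_j|)$. By the Poincaré inequality, their difference has variance $O(\sqrt H\|w\|)$, while each has variance $O(H)$. Thus
$$\operatorname{Var}(X_U|w)-\operatorname{Var}(X_U|0)=O(H^{3/4}\|w\|^{1/2}).$$
Similarly, $\operatorname{Var}X_U-\operatorname{Var}X=O(\sqrt{H|U|})$. The law of total variance now gives, for $\|w\|\le\ln H$,
$$\operatorname{Var}(X_U|w)=\operatorname{Var}X-q+O(H^{3/4}\ln H).\tag{A11}$$
The errors in (A10) and (A11) change the exponent in lemma 2 by $O(H^{-1/4}\ln^2H)$. ∎

### A.6 Zero-free region

**Proposition 4.** *Fix $0<\epsilon<1$, and let $C\in\mathcal C_H$. If $|\lambda|\le K\sqrt{\ln H/H}$ and $(\operatorname{Im}\lambda)^2\tau(C,s)^2\le(1-\epsilon)\ln H$, then*
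$$\mathbb Ee^{-\lambda X}=\mathcal G(\lambda)(1+O(H^{-\epsilon/16})).$$

*Proof.* Take $\eta=\epsilon/8$. Put $f_j=e^{-\lambda(|b_j|-|\mu_j|)}-1$, so that $|f_j|\le|\lambda g_j|e^{|\lambda g_j|}$. For $J\subset U$, define
$$I(J,U)=\mathbb E\Big[e^{-\lambda X_U}\prod_{j\in J}f_j\Big].$$
Expanding the factors $1+f_j$ for $j\in D(J)\setminus U$ gives
$$I(J,U)=\sum_{J'\subset D(J)\setminus U}I(J\cup J',U\cup D(J)).\tag{A12}$$
Fix an integer $t_0$, to be chosen below. Apply (A12) to $I(\emptyset,\emptyset)=\mathbb Ee^{-\lambda X}$. Apply it again to each new term with $J'\ne\emptyset$ and $|J\cup J'|\le t_0$, and repeat.

Every branch stops within $t_0+1$ steps. Each final term $I(J,U)$ therefore has $|U|\le(t_0+1)d$, and either $|J|>t_0$ or $D(J)\subset U$. There are at most $(2d)^t$ final terms with $|J|=t\ge1$. Indeed, the sizes of the successive nonempty sets $J'$ form a composition of $t$, and each composition allows at most $d^t$ choices.

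The only final term with $J=\emptyset$ is $I(\emptyset,D(\emptyset))$. It equals $\mathcal G(1+O(H^{-\epsilon/16}))$ by lemma 3.

For the other terms we have the rough bounds
$$\|e^{-\lambda X_U}\|_{L^2}\le H^\kappa|\mathcal G|,\qquad\Big\|\prod_{j\in J}f_j\Big\|_{L^4}\le(c|\lambda|)^{|J|},\tag{A13}$$
where $\kappa$ and $c$ do not depend on $t_0$ or $J$. The first follows from concentration and $|\lambda||U|=o(1)$. The second follows because the density of $g_J$ is at most $(c_+/c_-)^{|J|/2}$ times that of $\mathcal N(0,c_+I)$.

For large $H$ we have $2dc|\lambda|\le H^{-1/5}$. Choose $t_0\ge5(\kappa+1)$. The terms with $|J|>t_0$ then total $O(|\mathcal G|/H)$.

Now let $1\le|J|=t\le t_0$. By Hölder's inequality and (A13), the event $\|g_J\|>\ln H$ contributes at most $|\mathcal G|e^{-c'\ln^2H}$ for some $c'>0$. On its complement, $|f_j|\le2|\lambda|\ln H$ and lemma 3 applies. Moreover,
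$$\mathbb E\big|e^{-\lambda s^\top Rg_J-\lambda^2q/2}\big|=e^{(\operatorname{Im}\lambda)^2q/2}\le H^{(1-\epsilon)t/2}.$$
Apart from the negligible tails, these terms total at most
$$2|\mathcal G|\sum_{t=1}^{t_0}\big(4d|\lambda|H^{(1-\epsilon)/2}\ln H\big)^t=O\big(|\mathcal G|H^{-\epsilon/4}\ln^{3/2}H\big).\qquad∎$$

### A.7 Existence of a zero

**Lemma 5.** *Fix $\kappa,\kappa'>0$ and $0<a<a'<1$. Let $f$ be analytic and zero-free in $|z|<1$, with $f(0)=1$ and $|f|\le H^\kappa$. If $|f-1|\le H^{-\kappa'}$ on $|z|\le a$, then $f=1+o(1)$ on $|z|\le a'$, uniformly in $f$.*

*Proof.* The Borel–Carathéodory inequality gives $|\ln f|=O(\ln H)$ on $|z|\le(1+a')/2$. On $|z|\le a$ we have $|\ln f|\le2H^{-\kappa'}$. By Hadamard's three-circle theorem, $|\ln f|=O(H^{-\kappa''}\ln H)$ on $|z|\le a'$ for some $\kappa''>0$. ∎

**Proposition 6.** *Fix $0<\epsilon<1$. Let $C\in\mathcal C_H$ satisfy $\tau=\tau(C)\ge\epsilon\sqrt H$, and put $\rho=\sqrt{\ln H}/\tau$. For large $H$, some $Z(\,\cdot\,;\mu)$ has a zero in $|\lambda|<(1+2\epsilon)\rho$.*

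*Proof.* Suppose that there is no such zero. Choose $J$ and $s$ attaining the maximum in (6). By convexity we may take $s\in\{\pm1\}^H$. The size $t=|J|$ is at most $c_+/\epsilon^2$.

Let $s'$ be $s$ with its coordinates in $J$ set to zero. Put $\xi=(Cs')_J$ and $q=q_J(s')$. The seminorm bound gives $|\sqrt q-\tau\sqrt t|\le\sqrt{c_+t}$, so
$$\rho^2q=(1+o(1))\,t\ln H.\tag{A14}$$

Set $\mu_J=u$ with $\|u\|\le1$, and $\mu_j=as_j$ outside $J$. As $a\to\infty$, dominated convergence shows that $e^{\lambda a(H-t)}Z/\mathbb Ee^{-\lambda s'^\top g}$ tends locally uniformly to
$$f(\lambda,u)=\frac{\mathbb Ee^{-\lambda\|u+g_J\|_1-\lambda s'^\top g}}{\mathbb Ee^{-\lambda s'^\top g}}=\int e^{-\lambda\|u+w\|_1}\varphi(w+\lambda\xi)\,dw .\tag{A15}$$
Here $\varphi$ is the density of $\mathcal N(0,C_{JJ})$, continued analytically. Since $f(0,u)=1$, Hurwitz's theorem shows that $f(\cdot,u)$ has no zero in the disc.

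The function $\varphi(w+\lambda\xi)$ integrates to one and has modulus $\varphi(w+\xi\operatorname{Re}\lambda)\,e^{(\operatorname{Im}\lambda)^2q/2}$. Also $\|\lambda\xi\|=O(\sqrt{\ln H})$ in the disc. Hence
$$|f-1|=O\big(|\lambda|\sqrt{\ln H}\,e^{|\lambda|^2q/2}\big).$$
By (A14), this is polynomially bounded in the disc and at most $H^{-1/4}$ on $|\lambda|\le\rho/(2\sqrt t)$. Put $y=(1+\epsilon)\rho$. Lemma 5 gives
$$|f(iy,u)|\le2\qquad\text{for all }\|u\|\le1.\tag{A16}$$

We now isolate the kinks. Let $\mathcal D=\prod_{j\in J}(\partial_{u_j}^2-\lambda^2)$. In one variable, $(\partial_u^2-\lambda^2)e^{-\lambda|u|}$ is $-2\lambda$ times the Dirac mass at zero. Therefore (A15) gives
$$\mathcal Df=(-2\lambda)^t\varphi(\lambda\xi-u)=(-2\lambda)^t\varphi(u)\exp\big(\lambda u^\top C_{JJ}^{-1}\xi-\tfrac12\lambda^2q\big).$$
Take $\lambda=iy$. Fix a smooth probability density $\chi_0$ supported in the unit ball, and put $\chi=\chi_0\exp(-iy\,u^\top C_{JJ}^{-1}\xi)$. Each derivative of the exponential costs $O(\sqrt{\ln H})$. Integration by parts and (A16) yield
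$$(2y)^te^{y^2q/2}\int\chi_0\varphi=\Big|\int f\,\mathcal D\chi\Big|=O(\ln^tH).$$
But $y\ge H^{-1/2}$, and $\int\chi_0\varphi$ is bounded below. By (A14), the left side is at least $H^{t((1+\epsilon)^2-1)/2-o(1)}$, a contradiction. ∎

*Proof of theorem 2.* Lemma 1 and proposition 4, with $K=1/\epsilon$, give
$$k_c(C)\sqrt{\ln H}\le\frac{\max\{\tau(C),\epsilon\sqrt H\}}{\sqrt{1-\epsilon}}.$$
If $\tau(C)\ge\epsilon\sqrt H$, lemma 1 and proposition 6 give $k_c(C)\sqrt{\ln H}\ge\tau(C)/(1+2\epsilon)$. Both bounds hold for all large $H$, uniformly in $C$. Since $\tau(C)\le\sqrt{c_+H}$ and $\epsilon$ is arbitrary, (7) follows. ∎

### A.8 Evaluation of the examples

*Proof of corollary 1.* The upper bound is the argument behind the Shisha–Mond inequality [13]. Let $u$ be a unit vector vanishing on $J$, and put $a=u^\top C^{-1}u$. The description of $C^{(J)}$ in A.5 and Cauchy–Schwarz give $u^\top C^{(J)}u\ge1/a$. The spectral bounds give $C+c_+c_-C^{-1}\preceq(c_++c_-)I$. Consequently
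$$q_J(u)=u^\top(C-C^{(J)})u\le c_++c_--c_+c_-a-1/a\le\Delta^2 .$$
Splitting $s$ into its parts on and off $J$, we obtain $\tau(C)\le\Delta\sqrt H+\sqrt{c_+}$. For $C_*$, the choice $J=\{1\}$ and $s=\mathbf 1$ gives $\tau(C_*)\ge\Delta\sqrt{H-1}$. Apply theorem 2. ∎

*Proof of theorem 3.* From (9),
$$(C_*s)_1=\Delta\bar s\sqrt{c_0H}+O(1),\qquad (C_*s)_j=O(1)\quad(j\ge2).$$
By (8), $\tau(C_*,s)=(\Delta|\bar s|+o(1))\sqrt H$. Put $\rho=\sqrt{\ln H/H}/(\Delta|\bar s|)$. Proposition 4 excludes zeros from $|\lambda|\le(1-\epsilon)\rho$ for every fixed $\epsilon>0$.

Suppose, along a subsequence, that there is no zero in $|\lambda|<(1+2\epsilon)\rho$. The ratio $f=\mathbb Ee^{-\lambda X}/\mathcal G$ is polynomially bounded there by (A13). On $|\lambda|\le\rho/2$ it is polynomially close to one by proposition 4. Lemma 5 gives $f(iy)\to1$ for $y=(1+\epsilon)\rho$.

Take $\eta=1/8$. Then $D(\emptyset)=\{1\}$. Also $D(\{1\})=\emptyset$, because the conditional covariance of the other coordinates is $c_0I$. Lemma 3 applies to both terms of
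$$\mathbb Ee^{-\lambda X}=I(\emptyset,\{1\})+I(\{1\},\{1\}).$$
The first is $\mathcal G(1+o(1))$. For the second, expand $f_1$ to first order and discard $|g_1|>\ln H$ as in A.6. At $\lambda=iy$ this gives
$$\frac{I(\{1\},\{1\})}{\mathcal G}=-iy\,e^{y^2q/2}\Big\{\int(|\mu_1+w|-|\mu_1|)\,\varphi(w)\,e^{-i\omega w}dw+O(H^{-1/16})\Big\}.$$
Here $\varphi$ is the $\mathcal N(0,c_0)$ density, $q=(C_*s)_1^2/c_0$, and $\omega=y(C_*s)_1/c_0$ has magnitude of order $\sqrt{\ln H}$.

The second derivative of $(|\mu_1+w|-|\mu_1|)\varphi(w)$ is a point mass of weight $2\varphi(\mu_1)$ plus an integrable function. By the Riemann–Lebesgue lemma, the integral has modulus $(2\varphi(\mu_1)+o(1))/\omega^2$. This is uniform for bounded $\mu_1$, since the integrable parts lie in a compact subset of $L^1$.

As $y^2q=((1+\epsilon)^2+o(1))\ln H$, the displayed ratio diverges. This contradicts $f(iy)\to1$. The statement on moments follows from lemma 1(c). ∎

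*Proof of corollary 2.* Let $W=L(A^\top A)^{-1}$. With probability at least $1-2e^{-z^2/2}$, the singular values of $A$ lie between $\sqrt L-\sqrt H-z$ and $\sqrt L+\sqrt H+z$ [14]. Hence $W\in\mathcal C_H$ with probability tending to one, for suitable fixed $c_\pm$.

Regress atom $h$ on the other atoms. The squared residual is $L/W_{hh}\sim\chi^2_{L-H+1}$, and the coefficients are $-W_{hj}/W_{hh}$. Given the other atoms, the coefficient vector is centered Gaussian with their inverse Gram matrix as covariance.

Its unconditional law is rotation invariant, and each coordinate is a standard normal variable divided by an independent $(\chi^2_{L-H+2})^{1/2}$. A rotation-invariant law is determined by one marginal. The vector therefore has the law of a standard Gaussian vector divided by one such variable.

Gaussian and chi-square tail bounds, with a union bound over $h$, show that in probability and uniformly in $h$,
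$$W_{hh}\to\frac1{1-\alpha},\qquad\max_{j\ne h}|W_{hj}|\to0,\qquad\frac{\sum_j|W_{hj}|}{W_{hh}\sqrt H}\to\sqrt{\frac{2\alpha}{\pi(1-\alpha)}} .$$
By (8), $\tau(W)/\sqrt H\to\sqrt{2\alpha/\pi}/(1-\alpha)$. Rescaling $b$ gives $k_c(C)=\sigma L^{-1/2}k_c(W)$, and theorem 2 finishes the proof. ∎

## References

[1] Nakajima S, Sugiyama M, Babacan S D and Tomioka R 2013 *Journal of Machine Learning Research* **14** 1–37

[2] Kawasumi R and Takeda K 2018 Approximate method of variational Bayesian matrix factorization/completion with sparse prior, arXiv:1803.06234

[3] Kawasumi R and Takeda K 2023 Automatic hyperparameter tuning in sparse matrix factorization, arXiv:2305.10114

[4] Barvinok A 2024 On the zeros of partition functions with multi-spin interactions, arXiv:2406.04179

[5] Barvinok A 2026 Computing Gaussian and exponential integrals in $\mathbb R^n$, arXiv:2606.23556

[6] Michoel T 2017 Analytic solution and stationary phase approximation for the Bayesian lasso and elastic net, arXiv:1709.08535

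[7] Opper M, Paquet U and Winther O 2013 Perturbative corrections for approximate inference in Gaussian latent variable models, arXiv:1301.2724

[8] Szegő G 1924 *Sitzungsberichte der Berliner Mathematischen Gesellschaft* **23** 50–64

[9] Nourdin I and Peccati G 2010 *Journal of Functional Analysis* **258** 3775–3791

[10] Michelen M and Sahasrabudhe J 2019 Central limit theorems and the geometry of polynomials, arXiv:1908.09020

[11] Ledoux M 2001 *The Concentration of Measure Phenomenon* (American Mathematical Society)

[12] Houdré C, Pérez-Abreu V and Surgailis D 1998 *Journal of Fourier Analysis and Applications* **4** 651–668

[13] Shisha O and Mond B 1967 Bounds on differences of means, in *Inequalities* (Academic Press) 293–308

[14] Davidson K R and Szarek S J 2001 in *Handbook of the Geometry of Banach Spaces* vol 1 (North-Holland) 317–366
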